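# No-Regret Opinion Dynamics Can Converge at Every Subexponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Friedkin-Johnsen model in which each agent sees, once per round, the unlabeled opinion of a uniformly random neighbor. The known no-regret dynamics converge polynomially, and the known rules that use labels or degrees converge roughly like $e^{-\sqrt t}$. We show that every subexponential rate is attained by a deterministic no-regret rule that knows nothing about the graph. The price in regret is exact. Under mild regularity, regret $R(t)$ with $\log t\ll R(t)\ll t$ buys expected error $e^{-(2-o(1))R(t)}$, and the constant $2$ cannot be improved. Logarithmic regret already buys any polynomial rate. Exponential convergence on all instances is impossible, both for no-regret rules and for deterministic graph oblivious rules.

**Keywords:** Opinion dynamics · Limited information · No regret · Convergence rate.

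## 1 Introduction

### 1.1 Friedkin-Johnsen Model

An instance $I=(G,s,\alpha)$ of the Friedkin-Johnsen model [3] is a graph $G$ on $n\ge2$ agents, together with internal opinions $s_i\in[0,1]$ and self confidence coefficients $\alpha_i\in(0,1]$. Let $N_i$ be the set of neighbors of $i$, let $d_i=|N_i|\geq1$, and put $\rho=\min_i\alpha_i$. The equilibrium $x^*$ is the unique solution of
$$x_i^*=\alpha_is_i+(1-\alpha_i)\mu_i,\qquad \mu_i=\frac1{d_i}\sum_{j\in N_i}x_j^* .$$

We work in the *unlabeled setting* of the manuscript [1]. In round $t\ge 1$ each agent $i$ receives the number $o_t=x_j(t-1)$, for an independent uniformly random $j\in N_i$, and then announces $x_i(t)$. She is not told $j$. A rule is *graph oblivious* if $x_i(t)$ depends only on $s_i,\alpha_i,o_1,\dots,o_t$. With the disagreement cost $f^t(x)=\alpha_i(x-s_i)^2+(1-\alpha_i)(x-o_t)^2$, the regret of agent $i$ and the error of the dynamics are
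$$\mathrm{Reg}_i(T)=\sum_{t=1}^Tf^t(x_i(t-1))-\min_{x}\sum_{t=1}^Tf^t(x),\qquad \mathrm{err}_I(t)=\mathbf E\|x(t)-x^*\|_\infty .$$

The main theorem of [1] concerns fictitious play, which replaces $\mu_i$ by the average of all observations so far. This rule is graph oblivious, has regret $O(\log T)$, and satisfies
$$\mathrm{err}_I(t)=O\big(\sqrt{\log n}\,(\log t)^2\,t^{-\min(1/2,\rho)}\big).\tag{1}$$
It is a form of synchronous temporal difference learning, for which tuned step sizes give the rate $t^{-1/2}$ up to logarithms [4]. The two faster rules of [1] use labels or degrees and have no regret guarantee. Their rate is $e^{-\sqrt t}$, up to degree and logarithmic factors in the exponent.

Fotakis, Kandiros, Kontonis and Skoulakis [2] study the same problem with arbitrary meeting probabilities. For accuracy $\eta$, they give a lower bound of roughly $1/\eta$ rounds for no-regret dynamics, and a rule without a regret guarantee that needs $\tilde O(\log^2(1/\eta))$ rounds. These results suggest that selfish, uninformed agents must converge slowly. We show that on a fixed instance of the unlabeled setting they need not.

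### 1.2 Our Results

Our rule has one parameter, which fixes how much regret the agents accept.

**Definition 1.** A *budget* is a nondecreasing function $g:[1,\infty)\to[1,\infty)$ such that $g(1)=1$, $g(t)\ge\ln t$, and $g(t)/t$ is nonincreasing and tends to $0$.

**Theorem 1.** *There is a universal constant $C$ such that, for every budget $g$, the deterministic graph oblivious Algorithm 1 has the following properties.*

*(a) For every sequence of observations in $[0,1]$ and every $T$,*
$$\mathrm{Reg}_i(T)\le(1-\alpha_i)^2\big(g(T)/2+\ln T+1\big).$$

*(b) Let $I$ be any instance, let $0<\varepsilon<1/5$, and put $M=(n/(\rho\varepsilon))^C$. If $g(Mg(T))\le\varepsilon g(T)$, then*
$$\mathrm{err}_I(T)\le5n\,e^{-(1-5\varepsilon)g(T)}.$$

The condition in (b) holds for all large $T$, because $g(u)=o(u)$. Hence $\mathrm{err}_I(T)\le e^{-(1-o(1))g(T)}$ on every instance. Taking $\varepsilon=1/10$ gives the following examples.

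- Let $g(t)=\min\{t,1+2K\ln t\}$ with $K\ge1$. The regret is $O(K\log T)$, of the same order in $T$ as for fictitious play. The error is at most $5nT^{-K}$ once $T\ge(Kn/\rho)^{O(1)}$. So the exponent $\min(1/2,\rho)$ in (1) becomes an arbitrary constant.
- Let $g(t)=t^\beta$ with $1/2\le\beta<1$. The error is at most $5n\,e^{-T^\beta/2}$ once $T\ge(n/\rho)^{O(1/(1-\beta))}$. For $\beta>1/2$ this also beats the bounds for the labeled and graph aware rules of [1,2].
- Let $0\le h(t)=o(t)$ be arbitrary. The budget $g(t)=\min\{t,\sqrt t+2\sup_{u\in\mathbb N}h(u)\min(1,t/u)\}$ gives a no-regret rule whose error on every instance is eventually at most $e^{-h(T)}$.

The next two theorems show that nothing faster is possible. Both use stars whose leaves have $\alpha_i=1$ and $s_i\in\{0,1\}$, and whose center $c$ has $\alpha_c=1/2$ and $s_c=0$. The star $I_0$ has one leaf with each opinion. For an integer $q\ge2$, the star $I_q$ has $2q$ leaves, of which $q+1$ have opinion $1$.

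**Theorem 2.** *Let $g$ be a budget and let $R(T)\le(1/2+o(1))g(T)$. Suppose that each agent's rule has expected regret at most $(1-\alpha_i)^2R(T)$ on every sequence of observations. The rules may be randomized, see labels, and know the instance. Then for every $\varepsilon>0$,*
$$\mathrm{err}_{I_0}(t)\ge t^{-1/2}e^{-(1+\varepsilon)g(t)}\quad\text{for infinitely many }t.$$

When $g(t)/\ln t\to\infty$, Theorems 1 and 2 match, including the constant in the exponent. Theorem 2 also shows that logarithmic regret allows only polynomial rates, and that regret $(1-\alpha_i)^2\,o(T)$ excludes exponential ones.

**Theorem 3.** *For every deterministic graph oblivious rule, every $q\ge2$ and every $t$,*
$$\mathrm{err}_{I_0}(t)\le\frac{e^{-t/q^2}}{32q}\quad\Longrightarrow\quad\mathrm{err}_{I_q}(t)\ge\frac1{16q}.$$
*In particular, such a rule that converges exponentially on $I_0$ fails to converge on some star.*

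Unlike (1), Theorem 1(b) applies only after a waiting time that depends on $n$ and $\rho$, and we have not optimized its exponent $C$. Some waiting is necessary. Theorem 3 with $q=\lceil\sqrt t\rceil$ gives error $\Omega(t^{-1/2})$ on a star with $O(\sqrt t)$ agents.

Theorem 13 of [1] claims that a graph oblivious rule cannot have error $o(1/t)$ on all instances. Theorem 1 refutes this for the class $\rho>0$, which contains the stars used there. The gap in that argument is that stars produce only *rational* Bernoulli parameters. Our rule exploits this rationality, so it does not apply to arbitrary real meeting probabilities as in [2].

Several ingredients have precedents. Fast estimation of a discrete or rational parameter goes back to Hammersley [5] and Cover [6]; see also [7]. Our adaptive radius combines bounded confidence [8] with the backtracking of noisy search [9]. Spending a surplus earned against a safe strategy is familiar from [10,11]. The form of Theorem 2, a change of measure bound, parallels the trade-off between cumulative and simple regret in bandits [12]. The difficulty here is that the observed opinions come from other learners, so each agent's mistakes and precautions feed back into her own data.

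## 2 Graph Oblivious Protocol with Rounded Frequencies

For $u\in[0,1]$, let $[u]_k$ be the nearest fraction with denominator at most $k$, with ties broken downward. This is a nondecreasing function of $u$.

**Definition 2.** The *$k$-rounded mean* of $o_1,\dots,o_L\in[0,1]$ is
$$z=\int_0^1\Big[\frac{\#\{l:o_l>w\}}L\Big]_k\,dw .$$
A sequence $j_1,\dots,j_L$ in a set $N$ of size $d$ is *$k$-balanced* if $d\le k$ and, for every $U\subseteq N$, the fraction of its terms lying in $U$ differs from $|U|/d$ by less than $1/(2dk)$.

Without the rounding, $z$ would be the sample mean. With it, a balanced sample has no sampling error, even when opinions drift or coincide.

**Lemma 1.** *Let $j_1,\dots,j_L$ be $k$-balanced. Let $[b_j,c_j]\subseteq[0,1]$ for $j\in N$, and suppose $o_l\in[b_{j_l},c_{j_l}]$ for all $l$. Then $\frac1d\sum_jb_j\le z\le\frac1d\sum_jc_j$.*

*Proof.* Every fraction with denominator at most $k$, other than $|U|/d$, is at distance at least $1/(dk)$ from $|U|/d$. So the frequency of every set $U$ is rounded to exactly $|U|/d$. Put $U_w=\{j:c_j>w\}$. Since $o_l>w$ implies $j_l\in U_w$, the integrand is at most $|U_w|/d$, which integrates to $\frac1d\sum_jc_j$. The sets $\{j:b_j>w\}$ give the lower bound in the same way. ∎

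The parameters of round $t$ are
$$k_t=\big\lfloor(t/g(t))^{1/20}\big\rfloor,\qquad L_t=k_t^3,\qquad v_t=4k_t^4/t,\qquad\lambda_t=k_t^{-16}.$$
Note that $k_t$ is nondecreasing and $1\le k_t^{20}\le t$. Put $\Phi_t(\delta)=2|\delta|+3\delta^2/v_t$ and $g(0)=0$.

Let $\mathrm{mv}_t(y,w)$ be the point of $[y-v_t,y+v_t]$ closest to $w$. It either equals $w$ or lies between $y$ and $w$ at distance $v_t$ from $y$. Hence, for every interval $J$,
$$\mathrm{dist}(\mathrm{mv}_t(y,w),J)\le\max\{\mathrm{dist}(y,J)-v_t,\ \mathrm{dist}(w,J)\}.\tag{2}$$

Each agent keeps a prediction $y_t$, a running average $a_t$, a radius $r_t$ and a surplus $S_t$. We omit the index $i$ when the agent is fixed.

**Algorithm 1.** Start with $x_i(0)=y_0=a_0=s_i$, $r_0=1$ and $S_0=0$. In round $t$, after receiving $o_t$:

1. Set $a_t=\frac1t\sum_{\tau\le t}o_\tau$ and
$$S_t=S_{t-1}+\tfrac12\big(g(t)-g(t-1)\big)+(a_{t-1}-o_t)^2-(y_{t-1}-o_t)^2 .$$
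2. Let $z_t$ be the $k_t$-rounded mean of the last $L_t$ observations.
3. If $|z_t-y_{t-1}|\le r_{t-1}$, set $\tilde y=\mathrm{mv}_t(y_{t-1},z_t)$ and $r_t=2^{-\lambda_t}r_{t-1}$. Otherwise *reject*: set $\tilde y=y_{t-1}$ and $r_t=2r_{t-1}$.
4. If $S_t\ge\Phi_t(\tilde y-a_t)$, set $y_t=\tilde y$. Otherwise *retreat*: set $y_t=\mathrm{mv}_t(y_{t-1},a_t)$.
5. Announce $x_i(t)=\alpha_is_i+(1-\alpha_i)y_t$.

We always have $y_t\in[0,1]$, $|y_t-y_{t-1}|\le v_t$ and $|a_t-a_{t-1}|\le1/t\le v_t/4$. Write $\delta_t=y_t-a_t$ for the deviation from fictitious play. Step 3 limits the damage done by an unbalanced sample. Step 4 keeps enough surplus to pay for a return to fictitious play, as the next lemma shows.

**Lemma 2.** *For every sequence of observations and all $t\ge1$, $S_t\ge\Phi_t(\delta_t)\ge0$.*

*Proof.* We use induction, and only retreats need checking. A retreat in round $1$ gives $\delta_1=0$ and $S_1=1/2$. For $t\ge2$,
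$$S_t\ge S_{t-1}-2|\delta_{t-1}|\ge3\delta_{t-1}^2/v_{t-1},$$
which suffices if $\delta_t=0$. Otherwise $|y_{t-1}-a_t|=|\delta_t|+v_t$. Then $v_t<1$, so $t\ge5$, and $|\delta_{t-1}|\ge|\delta_t|+\frac34v_t$. Using $1/v_{t-1}\ge(1-1/t)/v_t$ and $tv_t\ge4$, we get
$$S_t\ge3\Big(1-\frac1t\Big)\Big(\frac{\delta_t^2}{v_t}+\frac32|\delta_t|\Big)\ge\frac{3\delta_t^2}{v_t}-\frac34|\delta_t|+\frac{18}5|\delta_t|\ge\Phi_t(\delta_t).\qquad∎$$

## 3 Convergence Rate

This section proves Theorem 1(b). We first show that every agent builds up a large surplus. We deduce that retreats stop, and that the error then contracts.

Fix $I,\varepsilon,T$ as in the theorem and put $H=g(T)$. Let $t_0$ be the largest integer with $g(t_0)\le\varepsilon H$. The hypothesis on $T$ and the monotonicity of $g(t)/t$ give
$$MH/2\le t_0\le\varepsilon T,\qquad g(t_0)\ge g(t_0+1)/2\ge\varepsilon H/2 .$$
For $t\in[t_0,T]$ and $\tau\in[t/8,t]$ it follows that
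$$k_t\ge\tfrac12(t/H)^{1/20},\qquad H\le\tfrac2\varepsilon\,tk_t^{-20},\qquad\tfrac12k_t\le k_\tau\le k_t,\qquad\tfrac1{16}v_t\le v_\tau\le8v_t.\tag{3}$$

The symbols $O$ and $\Omega$ hide universal constants. The symbol $O^*$ hides a universal power of $n/(\rho\varepsilon)$. None of these depends on $C$. By (3), $k_t\ge\frac12(M/2)^{1/20}$ on $[t_0,T]$. We choose $C$ so large that each of the finitely many hidden factors below, even after multiplication by $\ln k_t$, is negligible compared with $k_t^{1/2}$.

Let $m_t=\frac1{d_i}\sum_{j\in N_i}x_j(t)$. This is the conditional mean of $o_{t+1}$ given the first $t$ rounds, and $|m_t-m_{t-1}|\le(1-\rho)v_t$. Agent $i$ has a *fault* in round $t$ if her last $L_t$ sampled neighbors are not $k_t$-balanced.

### 3.1 The Surplus

**Lemma 3.** *There is an event $\mathcal E_1$ of probability at least $1-ne^{-H}$ on which the following holds. For all $t\in[t_0,T]$, each agent has $O^*(tk_t^{-17})$ faults and $O(tk_t^{-16})$ rejections in the rounds $(t/4,t]$.*

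*Proof.* Fix an agent and $t$, and put $k=k_t$, $L=L_t$. By Hoeffding's inequality and a union bound over $U\subseteq N_i$, a round in $(t/4,t]$ is a fault with probability at most
$$2^{n+1}e^{-k/(4n^2)}\le(2k)^{-20}\le H/t.$$
Write the number of faults as $B=\sum_{c=1}^LB_c$, according to the residue of the round modulo $L$. Within one residue class the windows are disjoint, so the faults are independent. By convexity,
$$\mathbf Ee^{B/L}\le\frac1L\sum_c\mathbf Ee^{B_c}\le e^{(e-1)H}.$$
Thus $B\le4LH=O^*(tk^{-17})$ except with probability $e^{-2H}$. A union bound over the $n$ agents and the at most $T\le e^H$ values of $t$ defines $\mathcal E_1$.

The radius doubles only when it is below $1$, so $r_t\le2$. Therefore the number of rejections up to round $t$ is at most
$$1+\sum_{\tau\le t}\lambda_\tau=O\Big(g(t)^{4/5}\sum_{\tau\le t}\tau^{-4/5}\Big)=O(tk_t^{-16}).\qquad∎$$

Deviating from $a_t$ is a favorable bet when $y_t$ lies between $a_t$ and $m_t$, that is, when $\delta_t(y_t-m_t)\le0$. This almost holds throughout, because the agent can move faster than both $a_t$ and $m_t$. Put
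$$\xi_t=\max\big\{0,\ \delta_t(y_t-m_t)-\tfrac\varepsilon4\delta_t^2\big\}.$$

**Lemma 4.** *On $\mathcal E_1$, every agent satisfies $\sum_{\tau=t_0}^T\xi_\tau\le\varepsilon H/4$.*

*Proof.* Fix $t\in[t_0,T]$ and write $k,L,v$ for the parameters of round $t$. Put $\ell=8Lv=O(k^{-13})$. Call a round $\tau\in(t/4,t]$ *bad* if the agent has a fault or a rejection in it, and *good* otherwise. The number of bad rounds is $B=O^*(tk^{-16})$.

By (3), no opinion moves by more than $\ell$ during $[\tau-L,\tau]$. So Lemma 1 gives $|z_\tau-m_\tau|\le\ell$ in good rounds. Let $J_\tau$ be the convex hull of $\{a_\tau,m_\tau-\ell,m_\tau+\ell\}$, and let $u_\tau=\mathrm{dist}(y_\tau,J_\tau)\le1$. In round $\tau$ the endpoints of this interval move by at most
$$\max\{v_\tau/4,(1-\rho)v_\tau\}\le(1-\rho/2)v_\tau .$$
In a good round the agent moves toward $z_\tau$ or $a_\tau$, and both lie in $J_\tau$. By (2),
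$$u_\tau\le\max\{0,u_{\tau-1}-\rho v_\tau/2\}\ \text{ in good rounds},\qquad u_\tau\le u_{\tau-1}+2v_\tau\ \text{ in bad rounds}.$$

The increases of $u$ therefore total $O(vB)=O^*(k^{-12})$. If $u$ were positive throughout $(t/4,t/2]$, its decreases would total $\Omega(\rho vt)=\Omega(\rho k^4)$, which is impossible. So $u$ vanishes at some time in $(t/4,t/2]$. After that time it is $O(vB)$, and it is positive in only $O(B/\rho)$ rounds. Hence
$$\sum_{t/2<\tau\le t}u_\tau=O(vB^2/\rho)=O^*(tk^{-28}).$$

Dropping the time index, we claim that $(y-a)(y-m)\le u+\ell|\delta|$. If the left side is positive, we may assume by symmetry that $y>\max(a,m)$. If $a\ge m+\ell$, then $y-a=u$. Otherwise $y-m\le u+\ell$. Both factors are at most $1$, so the claim holds in either case.

Since $\ell|\delta|\le\frac\varepsilon4\delta^2+\ell^2/\varepsilon$, we get $\xi_\tau\le u_\tau+\ell^2/\varepsilon$. With (3) this gives
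$$\sum_{t/2<\tau\le t}\xi_\tau=O^*(tk^{-26})=O^*\big(H(H/t)^{3/10}\big).$$
Summing over those $t=\lfloor T/2^j\rfloor$ that are at least $t_0$ yields $O^*(HM^{-3/10})\le\varepsilon H/4$. ∎

Let $F$ be the set of rounds in $((1-\varepsilon)T,T]$. For each agent and $t\ge t_0$, put $Q_t=H+\sum_{\tau=t_0}^{t-1}\delta_\tau^2$.

**Lemma 5.** *There is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-4ne^{-(1-5\varepsilon)H}$ on which every agent satisfies*
$$S_t\ge\tfrac\varepsilon2Q_t\quad(t\in F),\qquad\qquad\Big|\sum_{\tau=1}^t(o_\tau-m_{\tau-1})\Big|\le\sqrt{TH}\quad(t\le T).\tag{4}$$

*Proof.* By the maximal Azuma-Hoeffding inequality, the second bound fails for a given agent with probability at most $2e^{-2H}$. For the first bound, define
$$Z_t=-\sum_{\tau=t_0}^{t-1}\big(2\delta_\tau(o_{\tau+1}-m_\tau)+(1-\varepsilon)\delta_\tau^2\big).$$
By Hoeffding's lemma, the conditional mean of $e^{-2\theta\delta_\tau(o_{\tau+1}-m_\tau)}$ is at most $e^{\theta^2\delta_\tau^2/2}$. So $e^{\theta Z_t}$ is a supermartingale for $\theta=2(1-\varepsilon)$. By Ville's inequality, $\sup_tZ_t\le(1-4\varepsilon)H/2$ except with probability $e^{-(1-5\varepsilon)H}$. Let $\mathcal E$ be the part of $\mathcal E_1$ on which both martingale bounds hold for all agents.

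We have
$$\begin{aligned}(a_\tau-o_{\tau+1})^2-(y_\tau-o_{\tau+1})^2&=\delta_\tau^2-2\delta_\tau(y_\tau-m_\tau)+2\delta_\tau(o_{\tau+1}-m_\tau)\\&\ge(1-\tfrac\varepsilon2)\delta_\tau^2-2\xi_\tau+2\delta_\tau(o_{\tau+1}-m_\tau).\end{aligned}$$
For $t\in F$ we also have $g(t)-g(t_0)\ge(1-2\varepsilon)H$, and $S_{t_0}\ge0$ by Lemma 2. Summing and using Lemma 4, on $\mathcal E$ we obtain
$$S_t\ge\frac{(1-2\varepsilon)H}2+\frac\varepsilon2\sum_{\tau=t_0}^{t-1}\delta_\tau^2-\frac{\varepsilon H}2-Z_t\ge\frac\varepsilon2Q_t.\qquad∎$$

### 3.2 The Last Rounds

The rest of the argument is deterministic and takes place on $\mathcal E$. From now on $k,L,v,\lambda$ are the parameters of round $T$, so that $(2k)^{-20}\le H/T\le k^{-20}$. An *epoch* is a set of $L$ consecutive rounds of $F$. Put
$$D_t=\max_i\ \max_{t-L<\tau\le t}|y_{i,\tau}-\mu_i|\in[0,1].$$
In every round of $F$, $D$ increases by at most $8v$.

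**Lemma 6.** *If an agent $i$ has no fault in round $t\in F$, then $|z_{i,t}-\mu_i|\le(1-\rho)D_{t-1}$. If no agent has a fault or retreats in that round, then $D_t\le D_{t-1}$. If no agent has a fault, rejects or retreats in the epoch $(t,t+L]$, then*
$$D_{t+L}\le\max\{(1-\rho)D_t,\ D_t-v/16\}.\tag{5}$$

*Proof.* Since $x_j(\tau)-x_j^*=(1-\alpha_j)(y_{j,\tau}-\mu_j)$, each opinion in the window of round $t$ is within $(1-\rho)D_{t-1}$ of its equilibrium value. Lemma 1 gives the first claim. Without a retreat, $y_t$ lies between $y_{t-1}$ and $z_t$, which gives the second.

For the third claim, apply (2) with $J=\{\mu_i\}$. In every round $\tau$ of the epoch,
$$|y_{i,\tau}-\mu_i|\le\max\{D_{\tau-1}-v_\tau,(1-\rho)D_{\tau-1}\}.$$
Here $D_{\tau-1}\le D_t$ and $v_\tau\ge v/16$. ∎

**Lemma 7.** *There is a round $\sigma\in F$ with $\sigma\le(1-\varepsilon/2)T$ such that $D_\sigma\le v/\rho$ and no agent retreats in $(\sigma,T]$.*

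*Proof.* We first note that, for any agent and $t\in F$,
$$\delta_{t-1}^2\le4k^{7/2}Q_t/T\quad\Longrightarrow\quad\text{she does not retreat in round }t.\tag{6}$$
Indeed, $|\tilde y-a_t|\le|\delta_{t-1}|+2v_t$, $v\le4k^{-16}$ and $Q_t\ge1$. So (4) gives
$$\Phi_t(\tilde y-a_t)=O(v+\delta_{t-1}^2/v)=O(k^{-1/2}Q_t)\le S_t .$$

Call an agent *calm* at time $t\in[t_0,T]$ if $\delta_t^2\le k^{7/2}Q_t/T$. If she is not calm, then $Q_{t+1}\ge(1+k^{7/2}/T)Q_t$. Since $Q$ stays between $H$ and $2T$, this happens $O(Tk^{-7/2}\ln k)$ times.

Call $t\in F$ *exceptional* if some agent has a fault or a rejection in round $t$, or fails to be calm at one of the times $t-1$ and $t$. By Lemma 3 and the count above, there are $O^*(Tk^{-7/2}\ln k)$ exceptional rounds. By (6) and Lemma 6, the other rounds contain no retreat and do not increase $D$. So the increases of $D$ in $F$ total $O^*(k^{1/2}\ln k)$.

The first half of $F$ contains $\Omega(\varepsilon Tk^{-3})$ disjoint epochs, and at least half of them have no exceptional round. Suppose that each of these ends with $D>v/\rho$. Then each also starts with $D>v/\rho$, and by (5) it decreases $D$ by at least $v/16$. These decreases total $\Omega(\varepsilon k)$, which is impossible. So one of these epochs ends at a time $\sigma$ with $D_\sigma\le v/\rho$, and all agents are calm at $\sigma$.

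We now show by induction on $t\in(\sigma,T]$ that nobody retreats in round $t$. Suppose there was no retreat in $(\sigma,t-1]$. In that period only faults can increase $D$. So for $\sigma\le\tau<t$,
$$D_\tau\le v/\rho+8v\cdot O^*(Tk^{-17})=O^*(k^{-13})\le k^{-10}.$$
For each agent $i$,
$$(t-1)(a_{t-1}-\mu_i)=\sigma(a_\sigma-\mu_i)+\sum_{\sigma<\tau<t}(o_\tau-m_{\tau-1})+\sum_{\sigma<\tau<t}(m_{\tau-1}-\mu_i).$$
By (4), the first sum has absolute value at most $2\sqrt{TH}\le2Tk^{-10}$. The second has absolute value at most $Tk^{-10}$. Hence $|a_{t-1}-\mu_i|\le|a_\sigma-\mu_i|+O(k^{-10})$, and therefore $|\delta_{t-1}|\le|\delta_\sigma|+O(k^{-10})$. The agent was calm at $\sigma$, and $Q_t\ge Q_\sigma\ge H$, so
$$\delta_{t-1}^2\le2k^{7/2}Q_\sigma/T+O(H/T)\le4k^{7/2}Q_t/T .$$
By (6) she does not retreat in round $t$. ∎

*Proof of Theorem 1(b).* On $\mathcal E$, consider the potential $\Psi_t=\max\{4D_t,\max_ir_{i,t}\}$ for $t\in[\sigma,T]$. We have $\Psi_\sigma\le4$.

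There are no retreats after $\sigma$, so $|y_t-y_{t-1}|\le r_{t-1}$ and $r_t\le2r_{t-1}$ for every agent. Thus $\Psi_t\le5\Psi_{t-1}$ in every round. In a round without faults $\Psi$ does not increase. Indeed, Lemma 6 gives $D_t\le D_{t-1}$, and an agent who rejects has
$$r_t=2r_{t-1}<2|z_t-y_{t-1}|\le4D_{t-1}.$$

The interval $(\sigma,T]$ contains $\Omega(\varepsilon Tk^{-3})$ disjoint epochs. By Lemma 3, only $O^*(Tk^{-16})$ of them contain a fault or a rejection. Moreover, $D_\sigma\le v/\rho$ and the later increases of $D$ total $v\cdot O^*(Tk^{-17})$. So only $O^*(Tk^{-17})$ epochs decrease $D$ by $v/16$ or more.

In each of the remaining $\Omega(\varepsilon Tk^{-3})$ epochs, (5) multiplies $D$ by at most $1-\rho$, and every radius is multiplied by at most $2^{-\lambda L}$. Since $\lambda L=k^{-13}\le\rho$, such an epoch multiplies $\Psi$ by at most $2^{-k^{-13}}$. Altogether,
$$\ln\Psi_T\le\ln4+O^*(Tk^{-17})-\Omega(\varepsilon Tk^{-16})\le-Tk^{-20}\le-H .$$
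Thus $\|x(T)-x^*\|_\infty\le D_T\le e^{-H}$ on $\mathcal E$. Outside $\mathcal E$ the error is at most $1$, and Lemma 5 completes the proof. ∎

The proof never uses the symmetry of $G$, so it applies to directed graphs as well.

## 4 No Regret

*Proof of Theorem 1(a).* Completing the square shows that, for every real $y$,
$$f^t\big(\alpha_is_i+(1-\alpha_i)y\big)=(1-\alpha_i)^2(y-o_t)^2+\alpha_i(1-\alpha_i)(s_i-o_t)^2.\tag{7}$$
The best fixed opinion corresponds to $y=a_T$. Hence
$$\mathrm{Reg}_i(T)=(1-\alpha_i)^2\sum_{t\le T}\big((y_{t-1}-o_t)^2-(a_T-o_t)^2\big).$$
By Lemma 2, $S_T\ge0$, which says that
$$\sum_{t\le T}(y_{t-1}-o_t)^2\le g(T)/2+\sum_{t\le T}(a_{t-1}-o_t)^2.$$
The update formula for the sample variance gives
$$\sum_{t\le T}(a_T-o_t)^2=\sum_{t\le T}(1-1/t)(a_{t-1}-o_t)^2 .$$
The difference of the left sides is therefore at most $g(T)/2+\sum_{t\le T}1/t\le g(T)/2+\ln T+1$. ∎

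## 5 Lower Bounds

### 5.1 No-Regret Protocols

*Proof of Theorem 2.* The leaves have zero regret, so they always announce their internal opinions. The center thus observes independent fair bits, which also determine the labels. Put $y_t=2x_c(t)$, whose equilibrium value is $1/2$. Suppose that $\mathrm{err}_{I_0}(t)\le t^{-1/2}e^{-(1+\varepsilon)g(t)}$ for all large $t$.

Fix $\gamma\in(0,1)$ with $(1-\gamma)^3(1+\varepsilon/2)>1$. Let $T\to\infty$, and define $\Delta>0$ by
$$\Delta^2=(1+\varepsilon/2)\frac{g(T)}{2T}.$$
Let $\mathbf P'$ be the law of the center's rule when she is instead fed independent bits with mean $p=1/2+\Delta$. For $\gamma T\le t<T$, let $\mathcal A_t=\{|y_t-1/2|>\gamma\Delta\}$. Since $t\Delta^2\ge\gamma/2$, Markov's inequality gives
$$\mathbf P(\mathcal A_t)=O\big(\gamma^{-3/2}e^{-(1+\varepsilon)g(t)}\big).$$

Let $\Lambda_t$ be the log-likelihood ratio of $\mathbf P'$ to $\mathbf P$ on the first $t$ bits. Because $g(T)/T\le g(t)/t$, its mean under $\mathbf P'$ is
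$$(2+o(1))t\Delta^2\le(1+\varepsilon/2+o(1))g(t),$$
and its variance is $O(t\Delta^2)=o(g(t)^2)$. By Chebyshev's inequality, uniformly in $t$,
$$\mathbf P'(\mathcal A_t)\le\mathbf P'\big(\Lambda_t>(1+\tfrac{3\varepsilon}4)g(t)\big)+e^{(1+3\varepsilon/4)g(t)}\,\mathbf P(\mathcal A_t)=o(1).$$
Now average the regret guarantee over $\mathbf P'$ and compare with the fixed opinion $p/2$. By (7),
$$R(T)\ge\sum_{t<T}\mathbf E'(y_t-p)^2\ge(1-o(1))(1-\gamma)^3T\Delta^2=(1-o(1))(1-\gamma)^3\Big(1+\frac\varepsilon2\Big)\frac{g(T)}2 .$$
This contradicts the assumption on $R$. ∎

### 5.2 Graph Oblivious Protocols

*Proof of Theorem 3.* We use the reduction from stars to coins of [1]. Every leaf observes only the center, so leaves with equal internal opinions behave identically. By induction, $x_c(t)$ is a function of the internal opinions of the first $t$ sampled leaves, and this function is the same for all stars. These bits are independent. Their mean is $1/2$ under the law $\mathbf P$ of $I_0$, and $1/2+1/(2q)$ under the law $\mathbf P'$ of $I_q$.

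Let $\mathcal A=\{|x_c(t)-1/4|\ge1/(8q)\}$. By Markov's inequality,
$$\mathbf P(\mathcal A)\le8q\,\mathrm{err}_{I_0}(t)\le e^{-t/q^2}/4 .$$
The likelihood ratio has second moment $(1+q^{-2})^t\le e^{t/q^2}$ under $\mathbf P$. So the Cauchy-Schwarz inequality gives $\mathbf P'(\mathcal A)\le1/2$. In $I_q$ we have $x_c^*=1/4+1/(4q)$, so outside $\mathcal A$ the error exceeds $1/(8q)$. Hence $\mathrm{err}_{I_q}(t)\ge1/(16q)$.

Finally, if $\mathrm{err}_{I_0}(t)$ is at most a constant times $e^{-bt}$ for some $b>0$, choose $q$ with $q^{-2}<b$. The hypothesis then holds for all large $t$, so the error on $I_q$ does not tend to $0$. ∎
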